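\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}

\begin{document}

\title{Null control of the heat equation by one pulse of infinite order, and generic necessity of geometric control for analytic waves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study controls concentrated at one instant. For the heat equation with dynamic boundary conditions in a smooth bounded domain, with any open interior control region, we show that every state can be steered to zero by a series of derivatives of one Dirac mass in time. We also give a geometric lower bound for the size of the coefficients of this series. Pulses of this kind whose action on the spectrum is polynomially bounded correspond to controls of the wave equation, which leads to our main result. For a Baire generic smooth metric on a closed connected manifold of dimension at least two, if one geodesic of length $T$ avoids the closure of the control region, then no nonzero analytic state of the wave equation, and in particular no eigenfunction, can be driven to rest in time $T$. We also construct a smooth planar domain and a control region for which no nonzero analytic state of the Dirichlet wave equation is controllable in any time. The proofs for waves combine tiny scatterers with the propagation of analytic singularities.
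\end{abstract}

\section{Introduction}\label{sec1}

This paper is about what a control acting at a single instant can do to the heat equation. Chorfi, El Guermai, Maniar and Zouhair \cite{CGMZ} steer the heat equation with dynamic boundary conditions to zero by an infinite sequence of pulses, and ask whether one pulse can suffice. We answer this question, and we show that a natural refinement of it is the problem of exactly controlling analytic waves.

Let $\Omega\subset\R^N$, $N\ge2$, be a bounded domain with smooth boundary $\Gamma$, let $\omega\Subset\Omega$ be a nonempty open set, and let $\tau>0$. Given $h_k\in L^2(\omega)$, $k\ge0$, we consider
\begin{equation}\label{heat}
\begin{cases}
\partial_t\psi-\Delta\psi=\mathbf 1_\omega\sum_{k\ge0}h_k\,\delta_\tau^{(k)}(t), &\text{in }\Omega\times(0,\infty),\\
\partial_t\psi_\Gamma-\Delta_\Gamma\psi_\Gamma+\partial_\nu\psi=0,\quad \psi_\Gamma=\psi_{|\Gamma}, &\text{on }\Gamma\times(0,\infty),\\
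\Psi(0)=\Psi_0\in\mathbb L^2:=L^2(\Omega)\times L^2(\Gamma).
\end{cases}
\end{equation}
Here $\Psi=(\psi,\psi_\Gamma)$, $\Delta_\Gamma$ is the Laplace--Beltrami operator, $\partial_\nu$ is the outer normal derivative, and $\delta_\tau$ is the Dirac mass at $\tau$. The solution is defined by Duhamel's formula \eqref{duhamel}. An ordinary pulse is the case where $h_k=0$ for $k\ge1$.

For heat equations, one ordinary pulse gives approximate null controllability \cite{PWX}, and suitable infinite sequences of pulses give null controllability \cite{BM,CGMZ}. Finitely many ordinary pulses do not \cite{QW}. In finite dimension, it is classical that a controllable system can be steered instantaneously by derivatives of a Dirac mass. Series of time derivatives also underlie the flatness method on intervals and cylinders \cite{MRR}, and wave controls produce heat controls by the transmutation method of Russell and Miller, see \cite{Mi06}.

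For waves, all states of finite energy are controllable in time $T$ under the geometric control condition, which asks that every ray of length $T$ meet $\omega$. This condition is essentially necessary \cite{RT,BLR,BG}. Its necessity is a high-frequency statement, and says nothing about a given state such as an eigenfunction. Without the condition, approximate controllability holds in large time, with a known optimal cost \cite{Le,Ta,LL19}. In separable geometries, eigenfunctions and analytic states can still be controlled exactly: see Haraux \cite{Ha} for the rectangle and Allibert \cite{Al98,Al99} for surfaces of revolution and cylinders. To our knowledge, it was not known whether this property, called spectral controllability, holds in large time in every smooth geometry. We show that it does not, and that for generic metrics controlling one eigenfunction takes essentially the same geometry as controlling all states.

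We begin with the class of pulses.

\begin{definition}
A \emph{pulse} is a sequence $\mathbf h=(h_k)_{k\ge0}$ in $L^2(\omega)$ with finite \emph{radius}
\[
\operatorname{rad}\mathbf h:=\limsup_{k\to\infty}\big((2k)!\,\|h_k\|\big)^{1/(2k)}.
\]
Its \emph{symbol} is the entire function $h(z)=\sum_k z^kh_k$. The pulse is \emph{tempered} if $\|h(-\lambda)\|$ is bounded by a polynomial for $\lambda\ge0$.
\end{definition}

On a mode with eigenvalue $\lambda$, the pulse acts as the ordinary pulse $h(-\lambda)$. Thus the jump produced by a tempered pulse is a distribution in space. Our first result answers the question of \cite{CGMZ}. Let $d(x)$ be the distance from $x$ to $\omega$ along paths in $\overline\Omega$, and let $\ell=\max_{\overline\Omega}d>0$.

\begin{theorem}\label{thmA}
\begin{enumerate}
\item[(i)] There are constants $C,R>0$ and linear operators $\mathcal L_k:\mathbb L^2\to L^2(\omega)$, independent of $\tau$, with $\|\mathcal L_k\|\le CR^{2k}/(2k)!$, such that for every $\Psi_0$ the pulse $h_k=\mathcal L_k\Psi(\tau^-)$ gives $\Psi(t)=0$ for all $t>\tau$ in \eqref{heat}.
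\item[(ii)] If $\operatorname{rad}\mathbf h<\ell$ and $\Psi(t)=0$ for some $t>\tau$, then $\Psi_0=0$. In particular, no pulse with finitely many nonzero terms steers a nonzero state to zero.
\end{enumerate}
\end{theorem}

To decide when the pulse can be tempered, we turn to waves. Let $M$ be a closed connected smooth manifold of dimension $N\ge2$, with a smooth metric $g$, and let $\omega\subset M$ be open. We consider
\begin{equation}\label{wave}
\partial_t^2w-\Delta_gw=\mathbf 1_\omega f\qquad\text{in }\R\times M.
\end{equation}

\begin{definition}
A state $(w_0,w_1)$ is \emph{analytic} if $w_0,w_1\in D(\e^{\varepsilon\sqrt{-\Delta_g}})$ for some $\varepsilon>0$. It is \emph{controllable in time $T$} if there is an $L^2(\omega)$-valued distribution $f$, supported in $[0,T]$, with the following property: the solution of \eqref{wave} that equals the free wave with Cauchy data $(w_0,w_1)$ for $t<0$ vanishes for $t>T$. We use the same terms for the Dirichlet Laplacian in a domain.
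\end{definition}

Finite sums of eigenfunctions are analytic, and the usual controls $f\in L^2((0,T)\times\omega)$ are allowed. Our main result is the following.

\begin{theorem}\label{thmB}
There is a residual set $\mathcal G$ of smooth metrics on $M$, for the $C^\infty$ topology, such that the following holds for every $g\in\mathcal G$, every open $\omega\subset M$ and every $T>0$. If some geodesic of length $T$ does not meet $\overline\omega$, then no nonzero analytic state is controllable in time $T$.
\end{theorem}

For these metrics we obtain the sharp threshold for tempered pulses in the heat equation
\[
\partial_t\psi-\Delta_g\psi=\mathbf 1_\omega\sum_{k\ge0}h_k\,\delta_\tau^{(k)}\quad\text{in }M\times(0,\infty),\qquad\psi(0)=\psi_0\in L^2(M).
\]

\begin{theorem}\label{thmC}
Let $g\in\mathcal G$ and $R,\tau>0$.
\begin{enumerate}
\item[(i)] If every geodesic of length $2R$ meets $\omega$, then every $\psi_0$ is steered to zero by a tempered pulse of radius at most $R$.
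\item[(ii)] If some geodesic of length $2R$ does not meet $\overline\omega$, then no $\psi_0\ne0$ is steered to zero by such a pulse.
\end{enumerate}
\end{theorem}

Part (i) is a form of transmutation and holds for every metric. The new part is (ii). The obstruction behind Theorem \ref{thmB} also occurs for the Euclidean Laplacian.

\begin{theorem}\label{thmD}
There are a bounded domain $\mathcal O\subset\R^2$ with $C^\infty$ boundary and a nonempty open set $\omega\subset\mathcal O$ such that no nonzero analytic state of the Dirichlet wave equation in $\mathcal O$ is controllable from $\omega$ in any time.
\end{theorem}

\begin{remark}
Genericity cannot be dropped from Theorem \ref{thmB}. On a flat torus controlled from a strip, the states that depend only on the transverse variable are controllable. Nor can analyticity be weakened to Gevrey regularity. Indeed, a force $f=\varphi(t)\phi(x)$ with $|\widehat\varphi(\xi)|\le C\e^{-|\xi|^\alpha}$, $\alpha<1$, brings to rest a state in $D(\e^{(-\Delta_g)^{\alpha/2}})$, which is nonzero for suitable $\varphi$ and $\phi$.
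\end{remark}

Section \ref{sec2} collects the known results that we use. Theorems \ref{thmB} and \ref{thmD} are proved in Section \ref{sec3}, and Theorems \ref{thmA} and \ref{thmC} in Section \ref{sec4}.

\section{Functional setting}\label{sec2}

\subsection{The heat equation and its pulses}

Let $-\A\ge0$ be the self-adjoint operator on $\mathbb L^2$ associated with the form
\[
\mathfrak a(U,V)=\int_\Omega\nabla u\cdot\nabla\bar v\dd x+\int_\Gamma\nabla_\Gamma u_\Gamma\cdot\nabla_\Gamma\bar v_\Gamma\dd S
\]
on $\mathbb H^1=\{(u,u_\Gamma)\in H^1(\Omega)\times H^1(\Gamma):u_\Gamma=u_{|\Gamma}\}$, see \cite{MMS}. It has an orthonormal basis of eigenvectors $\Phi_j$, with eigenvalues $\lambda_j\to\infty$. We set $\B h=(\mathbf 1_\omega h,0)$. For $t<\tau$ the solution of \eqref{heat} is $\e^{t\A}\Psi_0$, and for $t>\tau$ it is
\begin{equation}\label{duhamel}
\Psi(t)=\e^{(t-\tau)\A}Y+\sum_{k\ge0}\A^k\e^{(t-\tau)\A}\B h_k,\qquad Y:=\Psi(\tau^-)=\e^{\tau\A}\Psi_0.
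\end{equation}
The series converges because $\|\A^k\e^{s\A}\|\le k!\,s^{-k}$. Expanding in the eigenbasis, we see that $\Psi(t)=0$ for one $t>\tau$, or for all $t>\tau$, if and only if
\begin{equation}\label{moments}
\langle Y+\B h(-\lambda_j),\Phi_j\rangle=0\qquad\text{for all }j.
\end{equation}
The same formulas hold on $(M,g)$, with $\A=\Delta_g$.

The next lemma is the usual dual form of the Carleman estimate of \cite{MMS}, whose dependence on $T$ is recorded in \cite[Lemma 3.2]{BCMO}.

\begin{lemma}\label{cost}
There is $C_0>0$ such that, for every $T\in(0,1]$, there is a linear map $Y\mapsto f$ from $\mathbb L^2$ to $L^2(0,T;L^2(\omega))$, of norm at most $\e^{C_0/T}$, for which the solution of $Z'=\A Z+\B f$, $Z(0)=Y$, satisfies $Z(T)=0$.
\end{lemma}

\subsection{Analytic singularities and unique continuation for waves}

We write $\Box_g=\partial_t^2-\Delta_g$. All geodesics have unit speed. A \emph{ray} is a curve $t\mapsto(t,\beta(t))$, where $\beta$ is a geodesic. At time $t$ it carries the characteristic covectors $\lambda(\mathrm dt-\beta'(t)^\flat)$, $\lambda\ne0$. When $g$ is real analytic, we say that a distribution is \emph{regular} on the ray at time $t$ if these covectors are not in its analytic wave front set.

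\begin{lemma}[see \cite{Ho71} and {\cite[Sections 8.4--8.6]{Ho}}]\label{micro}
Let $g$ be real analytic, and let $z$ be a distribution on an open set of space-time.
\begin{enumerate}
\item[(a)] If $\Box_gz$ is regular along a segment of a ray, and $z$ is regular at one point of the segment, then $z$ is regular along the whole segment.
\item[(b)] If $\Box_gz=0$ near a point, and $z$ is regular at this point on every ray through it, then $z$ is real analytic near the point.
\item[(c)] If $t\mapsto z(t)$ is analytic on an open interval with values in $L^2_{\rm loc}$, then $z$ and $\Box_gz$ are regular on every ray at these times.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{uc}
Let $g$ be smooth, let $G$ be a connected open set, and let $G'\subset G$ be open and nonempty.
\begin{enumerate}
\item[(a)] Let $z\in H^1_{\rm loc}$ solve $\Box_gz=0$ in $(t_0,\infty)\times G$ and vanish in $(t_0,\infty)\times G'$. Then $z$ vanishes where $t>t_0+\operatorname{dist}_G(x,G')$, the distance being taken along paths in $G$.
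\item[(b)] Let $z$ solve $\Box_gz=0$ in $J\times G$, where $J$ is an open interval, and let $z$ be analytic in $t$ with values in $L^2(G)$. If $z$ vanishes on a nonempty open subset, then $z=0$.
\end{enumerate}
\end{lemma}

Part (a) is the global form of Tataru's theorem \cite{Ta}, see also \cite{LL19}. Part (b) follows from analytic continuation in $t$ and elliptic unique continuation, since $z(t+is,x)$ is annihilated by $\partial_s^2+\Delta_g$.

\section{Proof of the obstruction for analytic waves}\label{sec3}

Both proofs begin with the same reduction. Suppose that a nonzero analytic state is controllable in time $T$, and let $T'>T$. Take the real or the imaginary part of $w$, and convolve it in time with a mollifier supported in a sufficiently short interval $(0,\varepsilon)$. We obtain a real function $w\in C^\infty(\R;D(\Delta_g))$ such that
\begin{equation}\label{red}
\begin{gathered}
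\Box_gw=0\ \text{ outside }\R\times\overline\omega,\qquad w=0\ \text{ for }t>T',\\
\text{for $t<0$, $w$ is a nonzero free wave with analytic Cauchy data.}
\end{gathered}
\end{equation}
In particular $\|\partial_t^kw(t)\|_{L^2}\le C^{k+1}k!$ on bounded intervals of negative times.

The idea is to place a tiny scatterer on a ray that avoids $\omega$. Since $w$ is regular at both ends of the ray, the scatterer can produce no analytic singularity along it. This forces the whole scattered wave to vanish, which is impossible.

\subsection{Proof of Theorem \ref{thmB}}

\textbf{Step 1. Reduction to a density statement.} We define Sobolev norms with a fixed reference metric, and set $Q_-=(-1,0)\times M$. For $T>0$ and $m\in\mathbb N$, let $\mathcal W_{T,m}$ be the set of real $w\in H^2((-1,\infty)\times M)$ that vanish for $t>T$ and satisfy
\[
\|w\|_{H^2}\le m,\qquad\|w\|_{L^2(Q_-)}=1,\qquad\|\partial_t^kw\|_{L^2(Q_-)}\le m^{k+1}k!\quad(k\ge0).
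\]
For an open set $O\subset M$ we define two sets of metrics:
\begin{align*}
\mathcal U_{O,T}&=\{g:\text{some geodesic of length $T$ is contained in }O\},\\
\mathcal F_{O,T,m}&=\{g:\text{some }w\in\mathcal W_{T,m}\text{ solves }\Box_gw=0\text{ in }Q_-\cup((-1,\infty)\times O)\}.
\end{align*}
The first is open. The second is closed, because $\mathcal W_{T,m}$ is weakly sequentially compact in $H^2$ by Rellich's theorem.

Let $\mathcal G$ be the complement of the union of the sets $\mathcal U_{O,T}\cap\mathcal F_{O,T,m}$, where $m\in\mathbb N$, $T$ is rational, and $O$ is a finite union of members of a fixed countable basis of the topology. Every $g\in\mathcal G$ has the required property. Indeed, a geodesic of length $T$ that misses $\overline\omega$ extends to one of rational length $T'>T$ that lies in such a set $O\subset M\setminus\overline\omega$. A function satisfying \eqref{red} would then show, after normalization, that $g\in\mathcal U_{O,T'}\cap\mathcal F_{O,T',m}$ for some $m$.

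It remains to prove that each $\mathcal U_{O,T}\cap\mathcal F_{O,T,m}$ is nowhere dense. We fix a nonempty open set $\mathcal N\subset\mathcal U_{O,T}$ and construct $g\in\mathcal N\setminus\mathcal F_{O,T,m}$.

\smallskip
\textbf{Step 2. Construction of the metric.} Choose $\eta\in(0,1)$ such that some metric in $\mathcal N$ has a geodesic in $O$ defined on $I=[-4\eta,T+4\eta]$. Metrics with only countably many closed geodesics are dense, by the bumpy metric theorem \cite{An}. Since $N\ge2$, some $g_1\in\mathcal N$ therefore has a geodesic $\gamma:I\to O$ that is not part of a closed geodesic.

The curve $\gamma$ has finitely many self-intersections, since at each of them the two tangent vectors are linearly independent. Each of its points has finitely many conjugate points. We can thus choose $0\le s_1<\dots<s_J\le T$ with
\[
s_1\le\eta,\qquad s_{j+1}-s_j\le\eta,\qquad s_J\ge T-\eta,
\]
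such that the points $x_j=\gamma(s_j)$ are visited only once and are pairwise nonconjugate along $\gamma$.

Let $\gamma_j$ be the geodesic with $\gamma_j(s_j)=x_j$ and $\gamma_j'(s_j)=e_j$, where $e_j\ne\gamma'(s_j)$ is close to $\gamma'(s_j)$. Then
\begin{equation}\label{once}
\gamma_j(I)\subset O,\qquad\gamma_j(s)\notin\{x_1,\dots,x_J\}\quad\text{for }s\in I\setminus\{s_j\}.
\end{equation}
Indeed, if $\gamma_j(s)=x_i$, then $s$ is close to $s_i$. The map $\exp_{x_j}$ is injective near $(s_i-s_j)\gamma'(s_j)$, so $(s-s_j)e_j=(s_i-s_j)\gamma'(s_j)$, and hence $s=s_j$.

We may regard $M$ as a real analytic submanifold of a Euclidean space \cite{Wh}, and then analytic metrics are dense by polynomial approximation. Property \eqref{once} is stable under small changes of the metric, the points $x_j$ and the directions $e_j$ being kept fixed. So we can fix an \emph{analytic} metric $g_0\in\mathcal N$ for which \eqref{once} holds, and for which $x_j$ and $x_{j+1}$ are joined in $O$ by a path of length less than $2\eta$. From now on, balls, geodesics and rays refer to $g_0$, and $\Box_0=\Box_{g_0}$.

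Fix $r>0$ such that $4r$ is less than $\eta$ and than the injectivity radius. For $0<\rho\le r/4$ set
\[
y_j=\gamma_j(s_j-r),\qquad V_j=B(y_j,\rho),\qquad K_j=\overline B(x_j,\rho),\qquad D_j=B(x_j,2\rho).
\]
We fix $\rho$ so small that the balls $D_j$ are disjoint subsets of $O$ and the following two properties hold for every $j$.
\begin{enumerate}
\item[(P1)] Each point of $D_j\setminus K_j$ is joined to $y_j$ in $M\setminus K_j$ by a path of length less than $2r$.
\item[(P2)] Let $\beta$ be a geodesic with $\beta(t_0)\in V_j$ and $\beta(t_1)\in K_j$, where $0\le t_1-t_0\le4r$ and $|t_1-s_j|\le3\eta$. Then, on $[-\eta,T+\eta]$, $\beta$ stays in $O\setminus\bigcup_{i\ne j}K_i$, and it avoids $K_j$ for $t\le t_0$.
\end{enumerate}
Property (P1) holds for small $\rho$ because $N\ge2$. For (P2), note that the only geodesic of length at most $4r$ from $y_j$ to $x_j$ is the arc of $\gamma_j$. By compactness, as $\rho\to0$ we have $t_1-t_0\to r$ and $\beta(\cdot+t_1-s_j)\to\gamma_j$ on $I$, uniformly over all such $\beta$. Thus (P2) follows from \eqref{once}.

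Finally, let $g=c\,g_0$, where $c$ is smooth, $c>1$ in the interior of $\bigcup_jK_j$, and $c=1$ elsewhere. We take $c\le4$ so close to $1$ that $g\in\mathcal N$ and the paths from $x_j$ to $x_{j+1}$ still have length less than $2\eta$.

Assume, for a contradiction, that $g\in\mathcal F_{O,T,m}$, and let $w\in\mathcal W_{T,m}$ be a corresponding solution.

\smallskip
\textbf{Step 3. Choice of the scatterer.} Define the extinction times
\[
\theta_j=\inf\{t>-1:\ w=0\text{ on }(t,\infty)\times K_j\}.
\]
Clearly $\theta_j\le T$. Since $w\ne0$ in $Q_-$, Lemma \ref{uc}(b) gives $\theta_j\ge0$. Lemma \ref{uc}(a), applied in the component of $O$ that contains $\gamma$, gives
\[
|\theta_{j+1}-\theta_j|\le2\eta+2\rho\le3\eta.
\]
So the sequence $\theta_j-s_j$ starts at a value at least $-\eta$, ends at a value at most $\eta$, and has steps of size at most $4\eta$. Hence there is an index $j$ with
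\begin{equation}\label{sync}
|\theta_j-s_j|\le2\eta.
\end{equation}
We fix this index and write $\theta,K,D,V$ for $\theta_j,K_j,D_j,V_j$.

\smallskip
\textbf{Step 4. The scattered wave vanishes.} The function $F=\mathbf 1_K\Box_0w$ belongs to $L^2$ and vanishes for $t>\theta$. Let $v$ be the finite energy solution of
\[
\Box_0v=F\quad\text{in }(-1,\infty)\times M,\qquad v=0\quad\text{for }t\ge\theta,
\]
and set $u=w-v$. Since $g=g_0$ outside the balls $K_i$, we have
\begin{equation}\label{ueq}
\Box_0u=0\quad\text{in }(-1,\infty)\times\Big(O\setminus\bigcup_{i\ne j}K_i\Big),\qquad u=0\quad\text{for }t>T.
\end{equation}

We claim that $v$ is real analytic in $(\theta-4r,\infty)\times V$. Let $\theta-4r<t_0\le\theta$, and consider a ray with $\beta(t_0)\in V$. Note that $-\eta<t_0\le T$. By Lemma \ref{micro}(b), it suffices to show that $v$ is regular on this ray at time $t_0$.

Suppose first that $\beta$ avoids $K$ on $[t_0,\theta]$. Then $\Box_0v=0$ near the ray for $t\ge t_0$, and $v=0$ for $t>\theta$. Lemma \ref{micro}(a) gives the result.

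Suppose next that $\beta(t_1)\in K$ for some $t_1\in[t_0,\theta]$. By \eqref{sync} we have $|t_1-s_j|\le3\eta$, so (P2) applies. By \eqref{ueq}, the regularity of $u$ propagates backward from time $T+\eta$ to time $t_0$. On $[-\eta,t_0]$ the ray avoids all the balls $K_i$, so $\Box_0w=0$ near it. The function $w$ is regular at time $-\eta$ by Lemma \ref{micro}(c), and this propagates forward to time $t_0$. Thus $v=w-u$ is regular at time $t_0$, and the claim is proved.

Since $v=0$ for $t>\theta$, analytic continuation gives $v=0$ in $(\theta-4r,\infty)\times V$. By (P1) and Lemma \ref{uc}(a), applied in $M\setminus K$,
\begin{equation}\label{nonscat}
v=0\qquad\text{in }(\theta-2r,\infty)\times(D\setminus K).
\end{equation}

\smallskip
\textbf{Step 5. A positive perturbation must scatter.} We use a version, local in time, of the positivity argument that excludes purely imaginary transmission eigenvalues in scattering theory, see \cite{CCH}. Let $\chi(t)$ be smooth, with $\chi=0$ for $t\le\theta-2r$ and $\chi=1$ for $t\ge\theta-r$. For $p\ge1$ and $z\in\{u,v,w\}$ set
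\[
\widehat z=\int\e^{p(t-\theta)}\chi(t)z(t)\dd t\in H^1(D).
\]
By \eqref{nonscat}, $\widehat v$ is supported in $K$. By Lemma \ref{uc}(a), $w=0$ in $(\theta+\rho,\infty)\times D$. Hence, with constants independent of $p$,
\begin{equation}\label{size}
\|\widehat w\|_{L^2(D)}+\|\widehat v\|_{L^2(D)}\le C\e^{p\rho}.
\end{equation}
Using the gradient and the volume of $g_0$, we introduce the forms of $p^2-\Delta_{g_0}$ and $p^2-\Delta_g$:
\[
q_0(\varphi,\phi)=\int_D\big(p^2\varphi\phi+\nabla\varphi\cdot\nabla\phi\big),\qquad
q_1(\varphi,\phi)=\int_D\big(p^2c^{N/2}\varphi\phi+c^{N/2-1}\nabla\varphi\cdot\nabla\phi\big).
\]
In $D$, the function $\Box_g(\chi w)=2\chi'\partial_tw+\chi''w$ vanishes for $t>\theta-r$, and so does $\Box_0(\chi u)$. Therefore
\begin{equation}\label{err}
|q_1(\widehat w,\phi)|+|q_0(\widehat u,\phi)|\le C\e^{-pr}\|\phi\|_{L^2(D)}\qquad\text{for }\phi\in H_0^1(D).
\end{equation}
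Let $\zeta\in C_c^\infty(D)$ equal $1$ near $K$. Since $\widehat w=\widehat u+\widehat v$, and both $\widehat v$ and $c-1$ vanish in $D\setminus K$,
\[
(q_1-q_0)(\widehat w,\widehat w)+q_0(\widehat v,\widehat v)=q_1(\widehat w,\zeta\widehat w)-q_0(\widehat u,\zeta\widehat w)-q_0(\widehat u,\widehat v).
\]
All terms on the left are nonnegative, because $c\ge1$ and $N\ge2$. By \eqref{size} and \eqref{err},
\[
\int_K(c^{N/2}-1)\,\widehat w^{\,2}\le C\e^{-p(r-\rho)}\le C\e^{-pr/2}.
\]

Let $\phi$ be a test function supported in the interior of $K$, and let $\kappa(t)=\chi(t)\int w(t)\phi$. Put $t_*=\theta-r/4$. The last estimate shows that $\int\e^{p(t-t_*)}\kappa(t)\dd t$ is bounded for $p\ge1$, and hence so is
\[
H(p)=\int_{t_*}^\infty\e^{p(t-t_*)}\kappa(t)\dd t.
\]
The function $H$ is entire of exponential type and bounded for $\operatorname{Re}p\le0$. By the Phragm\'en--Lindel\"of theorem in the two remaining quadrants, it is bounded in $\mathbb C$. It tends to $0$ as $p\to-\infty$, so $H=0$, and $\kappa=0$ for $t>t_*$. Thus $w=0$ on $(\theta-r/4,\infty)\times K$, which contradicts the definition of $\theta$. This proves Theorem \ref{thmB}. \qed

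\subsection{Proof of Theorem \ref{thmD}}

\textbf{Step 1. The domain.} Let $\sigma\in C^\infty(\R)$ satisfy $0<\sigma\le1$ on $(-1,1)$ and $\sigma=0$ elsewhere. The function
\[
b(x_1)=\sum_{j\ge4}\e^{-4^j}\sigma\big(4^j(x_1-2^{-j})\big)
\]
is smooth. Let $\mathcal O$ be any smooth bounded domain such that
\[
\mathcal O\cap\{|x_1|<1\}=\{|x_1|<1,\ b(x_1)<x_2<1\},
\]
and let $\omega=\mathcal O\cap\{|x_1|>1\}$. Assume that $w$ satisfies \eqref{red} and the Dirichlet condition, and write $T$ for $T'$. Choose $j\ge4$ so large that $\rho=4^{-j}$ and $a=2^{-j-2}$ satisfy
\begin{equation}\label{narrow}
\rho+16\rho(T+3)<a.
\end{equation}
Translate $x_1$ so that the $j$th bump of $b$ is centered at $0$. It is the only bump in $|x_1|<a$. Set
\[
K=\{|x_1|\le\rho,\ |x_2|\le b(x_1)\}\subset[-\rho,\rho]^2,\qquad
\Sigma=\{|x_1|<a\}\setminus\bigcup_{n\in\mathbb Z\setminus\{0\}}\big(K+(0,2n)\big).
\]

In the strip $|x_1|<a$, extend $w$ by zero to $0<x_2\le b(x_1)$, and then as an odd and $2$-periodic function of $x_2$. The extension belongs to $C^\infty(\R;H^1_{\rm loc})$. By the reflection principle, $\Box w=F$ in $\R\times\Sigma$, where $F\in C^\infty(\R;H^{-1}(\R^2))$ is supported in $(-\infty,T]\times K$. By Lemma \ref{micro}(c), $w$ and $F$ are regular on all rays at negative times.

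Let $v\in C^\infty(\R;H^1(\R^2))$ solve $\Box v=F$ in $\R\times\R^2$, with $v=0$ for $t>T$. Then $u=w-v$ solves $\Box u=0$ in $\R\times\Sigma$ and vanishes for $t>T$. It is smooth by elliptic regularity in $x$.

\smallskip
\textbf{Step 2. The scattered wave vanishes.} Let $V$ be the open disc with center $(10\rho,1)$ and radius $\rho$. A line that meets $V$ and $K$ satisfies $4\rho\le|\mathrm dx_1/\mathrm dx_2|\le16\rho$. By the lower bound, it misses $K+(0,2n)$ for every $n\ne0$.

Consider a ray with $\beta(t_0)\in V$, where $t_0\in\R$. Suppose that it does not meet $K$ at any time in $[0,T]\cap[t_0,\infty)$. Then $F$ is regular on it for $t\ge t_0$, so $v$ is regular at time $t_0$.

Otherwise it meets $K$ at such a time, and then $t_0\ge-2$. By \eqref{narrow}, $\beta$ stays in $\Sigma$ on $[-3,T+1]$, and it avoids $K$ on $[-3,t_0]$. The regularity of $u$ propagates from time $T+1$ to time $t_0$, and that of $w$ from time $-3$ to time $t_0$. Again $v$ is regular at time $t_0$.

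So $v$ is real analytic in $\R\times V$, and therefore vanishes there. The set $\R^2\setminus K$ is connected, so Lemma \ref{uc}(a) gives $v=0$ in $\R\times(\R^2\setminus K)$.

\smallskip
\textbf{Step 3. Conclusion.} Now $u=w$ in $\R\times(\Sigma\setminus K)$. By the Dirichlet condition, the smooth wave $u$ vanishes on $\R\times\partial K$. Its energy in $K$ is therefore constant, and it is zero for $t>T$. Hence $u=0$ in $\R\times K$. Since $K$ has nonempty interior, Lemma \ref{uc}(a) gives $u=0$ in $\R\times\Sigma$. Thus $w$ vanishes at all times on a nonempty open subset of $\mathcal O$. By Lemma \ref{uc}(b), $w=0$ for $t<0$, which contradicts \eqref{red}. \qed

\section{Null control by a single pulse}\label{sec4}

\subsection{Proof of Theorem \ref{thmA}}

For (i), we concatenate the moments of faster and faster null controls. The dyadic scheme is modeled on the iteration of Lebeau and Robbiano \cite{LR}, with the order of differentiation in the role of time.

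\smallskip
\textbf{Step 1. Moments of a fast control.} Let $n\ge1$ and $Y\in\mathbb L^2$, and take $f$ and $Z$ from Lemma \ref{cost} with $T=1/n$. Set $P_0^{(n)}=I$ and, for $k\ge0$,
\[
Q_k^{(n)}Y=\int_0^{1/n}\frac{(-t)^k}{k!}f(t)\dd t,\qquad
P_{k+1}^{(n)}Y=-\int_0^{1/n}\frac{(-t)^k}{k!}Z(t)\dd t.
\]
Test the equation for $Z$ against $(-t)^kU/k!$, with $U\in D(\A)$, and integrate by parts. Since $Z(1/n)=0$, we find that $P_{k+1}^{(n)}$ takes values in $D(\A)$ and
\begin{equation}\label{chain}
\A P_{k+1}^{(n)}=P_k^{(n)}+\B Q_k^{(n)}.
\end{equation}
We have $\|f\|_{L^1}\le\e^{C_0n}\|Y\|$, $\sup_t\|Z(t)\|\le2\e^{C_0n}\|Y\|$ and $1/k!\le\e^nn^{-k}$. With $\Lambda=2\e^{C_0+1}$, this gives
\begin{equation}\label{block}
\|P_k^{(n)}\|,\ \|Q_k^{(n)}\|\le\Lambda^nn^{-2k}.
\end{equation}

\textbf{Step 2. Concatenation.} Set $W_0=I$ and $W_{j+1}=P^{(2^j)}_{2^j}W_j$. Every $k\ge0$ can be written uniquely as $k=n-1+i$, with $n=2^j$ and $0\le i<n$. We define
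\[
P_k=P_i^{(n)}W_j,\qquad\mathcal L_k=Q_i^{(n)}W_j.
\]
By the definition of $W_{j+1}$, the formula for $P_k$ remains true for $i=n$. Thus $P_0=I$, and \eqref{chain} gives $\A P_{k+1}=P_k+\B\mathcal L_k$ for all $k$.

By \eqref{block} and the identity $\sum_{l<j}l2^l=(j-2)2^j+2$, we have $\|W_j\|\le(16\Lambda)^{n-1}n^{-2n}$. Since $n\le k+1<2n$, it follows that
\[
\|P_k\|,\ \|\mathcal L_k\|\le(4\Lambda)^{2n}n^{-2(k+1)}\le\Big(\frac{8\Lambda}{k+1}\Big)^{2k+2}\le64\Lambda^2\,\frac{(16\Lambda)^{2k}}{(2k)!}.
\]
For $s>0$ the recursion telescopes:
\[
\e^{s\A}Y+\sum_{k<m}\A^k\e^{s\A}\B\mathcal L_kY=\A^m\e^{s\A}P_mY.
\]
The right side has norm at most $m!\,s^{-m}\|P_m\|\|Y\|$, which tends to $0$. In view of \eqref{duhamel}, this proves (i).

\smallskip
\textbf{Step 3. An entire function.} We turn to (ii). Choose $\operatorname{rad}\mathbf h<R<R'<\ell$, so that $\|h(z)\|\le C\e^{R\sqrt{|z|}}$. By \eqref{moments}, all residues of
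\[
X(z)=(z-\A)^{-1}\big(Y+\B h(z)\big)
\]
vanish. The poles of the resolvent are simple, so $X$ is entire. Moreover $\|X(z)\|\le C\e^{R\sqrt{|z|}}/|\operatorname{Im}z|$. For real $a$, we have $|(z-a)^2-4|=4|\operatorname{Im}z|$ on the circle $|z-a|=2$, while $|(z-a)^2-4|\ge4$ when $\operatorname{Re}z=a$. The maximum principle for $((z-a)^2-4)X(z)$ therefore yields
\begin{equation}\label{order}
\|X(z)\|\le C\e^{R\sqrt{|z|}}\qquad\text{for all }z\in\mathbb C.
\end{equation}

\textbf{Step 4. Decay away from $\omega$.} We use Agmon's weighted estimate. The same distance $\ell$ appears in Miller's lower bound for the cost of fast controls \cite{Mi04}. The function $d$ is Lipschitz and vanishes on $\omega$, with $|\nabla d|\le1$ in $\Omega$ and $|\nabla_\Gamma d|\le1$ on $\Gamma$. Hence, for $W\in\mathbb H^1$ and $\alpha\ge0$,
\[
\operatorname{Re}\mathfrak a(W,\e^{2\alpha d}W)\ge-\alpha^2\|\e^{\alpha d}W\|^2.
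\]
Let $\operatorname{Re}z>1$ and $\alpha=\sqrt{\operatorname{Re}z-1}$. Testing $(z-\A)W=\B h(z)$ against $\e^{2\alpha d}W$ gives $\|\e^{\alpha d}W\|\le\|h(z)\|$. On the nonempty open set $\omega'=\{x\in\Omega:d(x)>R'\}$, we deduce
\begin{equation}\label{agmon}
\|X(z)-(z-\A)^{-1}Y\|_{L^2(\omega')}\le C\e^{R\sqrt{|z|}-R'\sqrt{\operatorname{Re}z-1}}.
\end{equation}

So $X(z)_{|\omega'}\to0$ as $z\to\infty$ in some sector $|\arg z|\le\vartheta$, with $\vartheta>0$. The complementary sector has opening less than $2\pi$. By \eqref{order} and the Phragm\'en--Lindel\"of theorem, $X(z)_{|\omega'}$ is bounded in $\mathbb C$, and hence it is zero. Multiplying \eqref{agmon} by $z$ and letting $z\to+\infty$, we obtain $Y=0$ on $\omega'$.

The first component of $Y=\e^{\tau\A}\Psi_0$ is real analytic in $\Omega$, by interior regularity for the heat equation, and the second component is its trace. Hence $Y=0$. Since $\e^{\tau\A}$ is injective, $\Psi_0=0$. \qed

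\begin{remark}
Lemma \ref{cost} also holds on $(M,g)$ for every nonempty open $\omega$, see \cite[Section 1.1]{LL21}. Steps 1 and 2 then apply without change. So the negative statement in Theorem \ref{thmC}(ii) becomes false for large $R$ if the pulse is not required to be tempered.
\end{remark}

\subsection{Proof of Theorem \ref{thmC}}

Let $(\phi_j)$ be an orthonormal eigenbasis, with $-\Delta_g\phi_j=\mu_j^2\phi_j$. Put $Y=\e^{\tau\Delta_g}\psi_0$, and let $w_Y$ be the free wave with Cauchy data $(0,Y)$ at $t=0$. Its state at any time is analytic.

Let $f$ be an $L^2(\omega)$-valued distribution supported in $[-R,R]$, and put $f_j=\langle\mathbf 1_\omega f,\phi_j\rangle$. The solution of \eqref{wave} that vanishes for $t>R$ satisfies, for $t<-R$,
\begin{equation}\label{modes}
\langle w(t),\phi_j\rangle=\cos(t\mu_j)\int\frac{\sin(s\mu_j)}{\mu_j}f_j(s)\dd s-\frac{\sin(t\mu_j)}{\mu_j}\int\cos(s\mu_j)f_j(s)\dd s.
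\end{equation}
Here $\sin(s\mu)/\mu$ means $s$ when $\mu=0$.

Under the assumption of (i), the geometric control theorem \cite{RT,BLR} provides $f\in L^2((-R,R)\times\omega)$ such that $w=w_Y$ for $t<-R$. Set
\[
h_k=\frac1{(2k)!}\int_{-R}^Rs^{2k}f(s)\dd s.
\]
This pulse has radius at most $R$, and $h(-\mu^2)=\int\cos(s\mu)f(s)\dd s$ is bounded for real $\mu$. Comparing the coefficients of $\sin(t\mu_j)/\mu_j$ in \eqref{modes} gives \eqref{moments}. This proves (i).

Conversely, let $\mathbf h$ be a tempered pulse of radius at most $R$ that satisfies \eqref{moments}. The function $\xi\mapsto h(-\xi^2)$ is even, entire of exponential type at most $R$, and polynomially bounded on $\R$. By the Paley--Wiener--Schwartz theorem, it is the Fourier transform of an even $L^2(\omega)$-valued distribution $f$ supported in $[-R,R]$. For this $f$, \eqref{modes} and \eqref{moments} give $w=w_Y$ for $t<-R$. So the state of $w_Y$ at time $-R$ is controllable in time $2R$. Under the assumption of (ii), Theorem \ref{thmB} gives $Y=0$, and hence $\psi_0=0$. \qed

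\section{Conclusions and possible extensions}

One instant suffices to steer the heat equation with dynamic boundary conditions to zero, provided the pulse has infinite order. On closed manifolds with a generic metric, tempered pulses obey the geometric control condition, because without it the wave equation has no nonzero controllable analytic state.

Three questions remain open here. First, we have not determined the least radius in Theorem \ref{thmA}(i); we only know that it is finite and at least $\ell$. Second, Theorems \ref{thmB} and \ref{thmC} do not cover the borderline case in which every geodesic of the given length meets $\overline\omega$ but one of them misses $\omega$. Third, our generic results concern closed manifolds. A version for generic domains with dynamic boundary conditions would require a description of how analytic singularities are reflected by such a boundary.

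\end{document}
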